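\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\underline{U}}
\newcommand{\At}{\tilde{A}}
\newcommand{\Stab}{\mathfrak{S}}
\newcommand{\Toe}{\mathfrak{T}}
\newcommand{\Sym}{\mathscr{S}}
\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{Vec}

\begin{document}

\title{A Short Proof of the Parameterization of\\
Causal Invertible VARMA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Roy, McElroy and Linton that
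identifies Schur-stable matrix polynomials with the Yule--Walker solutions of
positive definite block Toeplitz matrices, and describes both by unconstrained
parameters. Existing proofs of such parameterizations pass from one
autoregressive order to the next by means of a partitioned inverse or the
Levinson--Whittle recursion. We use neither. The block Toeplitz property is a
single Stein equation for a matrix $P=LL'$, and we solve it twice. When the
coefficients $A$ are given, the equation is linear. When the product $W=AL$ is
given, it is triangular, and it has exactly one positive definite solution
whatever $W$ may be. Thus multiplication by a Cholesky factor maps the stable
polynomials bijectively onto a Euclidean space. The argument recovers the
original pre-parameters, includes the rank-deficient cases, and shows that the
bijection and its inverse are real analytic.

\medskip
\noindent\textbf{keywords}: Block Toeplitz matrix; Cholesky factor; Schur
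stability; Stein equation; reparameterization
\end{abstract}

\section{Introduction}

This article gives a simpler proof of the main result of Roy, McElroy and
Linton \cite{rml14,rml19}, which removes the constraints of causality and
invertibility from the estimation of vector autoregressive moving average
(VARMA) models. Their result has two parts. First, a monic matrix polynomial
is Schur-stable exactly when its coefficients solve the Yule--Walker equations
of a positive definite block Toeplitz matrix \cite[Theorem~4.1]{rml14}.
Second, these matrices, and with them the stable polynomials, are
parameterized by freely chosen positive definite and orthogonal matrices,
called pre-parameters \cite[Theorem~4.2 and the algorithm after it]{rml14}.
We prove both parts, for every dimension and degree, and also the accompanying
generalization of Stein's theorem \cite[Theorem~4.3]{rml14}.

The subject has a long history. Stability of the multivariate Yule--Walker
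solution goes back to Whittle \cite{whittle}, and short proofs in the scalar
case appear in \cite{pakula,stoica,vaidyanathan}. Partial autocorrelations
were used as coordinates for scalar autoregressions in \cite{bns} and for
vector autoregressions in \cite{morf}. Ansley and Kohn \cite{ansley} turned
them into unconstrained coordinates; see also Heaps \cite{heaps}. That route
needs coupled recursions for the forward and backward predictors, a map from
contractions to arbitrary matrices, and a further step to match the innovation
variance. The recent treatment of Paulin and Elvira \cite{paulin} checks in
turn the variance matching, stability (through $J$-unitary lattice sections),
the existence and uniqueness of the contractions, the recovery of the
coefficients, and smoothness. The route of \cite{rml14,rm21} expands a
partitioned inverse to relate successive Schur complements, and solves the
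resulting quadratic equation at each lag. In \cite{rml14} the verification
that this gives a bijection is omitted for degrees above one.

The proof given here rests on one equation and two lemmas of one paragraph
each. Lemma~\ref{lem:A} is the classical Lyapunov--Stein argument \cite{stein}
for a companion matrix. It is used for the same purpose in
\cite{stoica,rml14}, and we claim no novelty for it. The simplification comes
from Lemma~\ref{lem:W}. After the substitution $W=AL$, the Stein equation
becomes a fixed point equation for a map whose $k$th iterate is constant, $k$
being the degree. This gives existence, uniqueness, positivity and smoothness
together, with no identity relating predictors of different orders.

The substitution has precedents. For $k=1$ it is that of
\cite[Section~3]{rml14}. The blocks of $W$, defined one lag at a time, occur
in \cite[Section~3.2]{rm21} and, transposed, in \cite[Section~3.3]{heaps},
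where they are proposed as Euclidean coordinates. In the language of lattice
filters they are the coefficients of the predictor on the orthonormalized
past. The Cholesky factor of a Stein solution is the standard means of
reaching input or output normal form \cite{mullhaupt}, and control theory uses
the similar device of multiplying a feedback gain by a Lyapunov matrix
\cite{bernussou}. What we have not seen elsewhere is the use of $W=AL$ to make
the Stein equation triangular and so prove the bijection.

\section{Causal Invertible VARMA Process}

\subsection{Background}

Write $1_m$ for the identity matrix, $\Sym^m_{++}$ and $\Sym^m_{+}$ for the
real symmetric positive definite and positive semi-definite $m\times m$
matrices, $O(m)$ for the orthogonal group, and $>_L$, $\geq_L$ for the Loewner
order. A block row $A=[A_1,\ldots,A_k]\in\R^{m\times mk}$ is identified with
the polynomial $A(z)=z^k1_m-A_1z^{k-1}-\cdots-A_k$. It is \emph{Schur-stable}
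if every root of $\det A(z)$ has modulus less than one. Such $A$ form an open
set $\Stab^m_k$. The model
\[
X_t-\Phi_1X_{t-1}-\cdots-\Phi_pX_{t-p}
=Z_t+\Theta_1Z_{t-1}+\cdots+\Theta_qZ_{t-q},
\]
with white noise $Z_t$ of variance $\Sigma$, is called causal and invertible
when $(\Phi,-\Theta,\Sigma)\in\Stab^m_p\times\Stab^m_q\times\Sym^m_{++}$.
The problem is therefore to parameterize $\Stab^m_k$.

\subsection{Matrix preliminaries}

All blocks are $m\times m$. For a square matrix $P$, let $P_{[t]}$ be the
submatrix formed by its first $t$ block rows and columns. For a block row $W$,
let $W_{[t]}=[W_1,\ldots,W_t]$. We use three textbook facts.

\medskip
\noindent(I) \emph{Schur complement.} A symmetric matrix
$\left(\begin{smallmatrix}c&b'\\ b&P\end{smallmatrix}\right)$ is positive
definite iff $P>_L0$ and $c-b'P^{-1}b>_L0$.

\medskip
\noindent(II) \emph{Block Cholesky factor.} Each $P>_L0$ equals $LL'$ for a
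unique block lower triangular $L=\chol(P)$ with diagonal blocks in
$\Sym^m_{++}$. For a single block it is the symmetric square root, and adding
one block row and column gives
\begin{equation}\label{eq:chol}
\chol\begin{pmatrix}P&b\\ b'&c\end{pmatrix}
=\begin{pmatrix}L&0\\ (L^{-1}b)'&(c-b'P^{-1}b)^{1/2}\end{pmatrix}.
\end{equation}
In particular $\chol$ is real analytic and $\chol(P)_{[t]}=\chol(P_{[t]})$.

\medskip
\noindent(III) \emph{Companion matrix.} Put
\[
\At=\begin{pmatrix}A_1&\cdots&A_{k-1}&A_k\\ 1_m&&&0\\ &\ddots&&\vdots\\
&&1_m&0\end{pmatrix},
\qquad
E=\begin{pmatrix}1_m\\0\\ \vdots\\0\end{pmatrix}.
\]
The eigenvalues of $\At$ are the roots of $\det A(z)$, because
$\At x=\lambda x$ says that $x$ has blocks $\lambda^{k-1}u,\ldots,\lambda u,u$
with $A(\lambda)u=0$. So if $A$ is Schur-stable, $\At^n\to0$ geometrically.

\section{First order vector autoregression}

The case $k=1$ shows the plan. Fix $M\in\Sym^m_{++}$ and consider the pairs
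$(A,P)$ with $P>_L0$ and
\[
P=APA'+M.
\]
Given $A$, Stein's theorem says that there is one such pair if $A$ is
Schur-stable and none otherwise. Given instead $W=AP^{1/2}$, the equation
reads $P=WW'+M$, so there is always exactly one pair. Hence
\[
W\longmapsto A=W(M+WW')^{-1/2}
\]
is a bijection from $\R^{m\times m}$ onto $\Stab^m_1$. With $W=V^{1/2}Q$ this
is the map of \cite[Proposition~3.2]{rml14}.

For $k>1$ the substitution does not remove $P$ from the right side. It does,
however, leave $P$ there only shifted by one block, and that is enough.

\section{Parameterization of Causal Invertible VARMA$(p,q)$}

We state the results here and prove them in the Appendix.

\subsection{Block Toeplitz parameterization}

Given blocks $U(0)=U(0)',U(1),\ldots,U(k)$, put $U(-j)=U(j)'$ and
\[
\U_t=\big(U(j-i)\big)_{i,j=0}^{t}
=\begin{pmatrix}U(0)&\xi_t'\\ \xi_t&\U_{t-1}\end{pmatrix},
\qquad
C_t=U(0)-\xi_t'\,\U_{t-1}^{-1}\xi_t,
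\]
where $\xi_t'=[U(1),\ldots,U(t)]$ and $C_0=\U_0=U(0)$. For $M\in\Sym^m_{++}$,
let $\Toe_M$ be the set of positive definite $\U_k$ with $C_k=M$. By (I), each
positive definite $\U_k$ belongs to exactly one $\Toe_M$. We attach to it two
block rows,
\begin{equation}\label{eq:AW}
A=\xi_k'\,\U_{k-1}^{-1},\qquad W=A\chol(\U_{k-1}).
\end{equation}

\begin{thm}\label{thm:main}
Let $m,k\geq1$ and $M\in\Sym^m_{++}$.
\begin{enumerate}
\item[(a)] The map $\U_k\mapsto A$ is a bijection from $\Toe_M$ onto
$\Stab^m_k$. In particular, $A(z)$ is Schur-stable iff
$A=\xi_k'\U_{k-1}^{-1}$ for some positive definite block Toeplitz $\U_k$.
\item[(b)] The map $\U_k\mapsto W$ is a bijection from $\Toe_M$ onto
$\R^{m\times mk}$.
\end{enumerate}
The resulting bijection $W\mapsto A(W)$ from $\R^{m\times mk}$ onto
$\Stab^m_k$ is real analytic, and so is its inverse.
\end{thm}

This already parameterizes $\Stab^m_k$. The next two statements show that it
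is the parameterization of \cite{rml14}. For this comparison only, let
$\kappa_t'=[U(t)',\ldots,U(1)']$, $D_t=U(0)-\kappa_t'\U_{t-1}^{-1}\kappa_t$
and $D_0=U(0)$.

\begin{thm}\label{thm:schur}
The matrix $\U_k$ is positive definite iff $C_0,\ldots,C_k$ are defined and
$C_0\geq_LC_1\geq_L\cdots\geq_LC_k>_L0$. In that case, for $1\leq t\leq k$, we
have $C_{t-1}-C_t=W_tW_t'$ and
\begin{equation}\label{eq:rec}
U(t)=\xi_{t-1}'\,\U_{t-2}^{-1}\,\kappa_{t-1}+W_tD_{t-1}^{1/2},
\end{equation}
the first term on the right being absent when $t=1$.
\end{thm}

The algorithm of \cite{rml14} takes pre-parameters $(V_t,Q_t)_{t=1}^k$, sets
$U(0)=M+\sum_tV_t$, runs \eqref{eq:rec} with $W_t=V_t^{1/2}Q_t$, and returns
$\xi_k'\U_{k-1}^{-1}$. (Equation (4.6) of \cite{rml14} has a misplaced
transpose; we place the transposes as in \cite{rm21}.)

\begin{corollary}\label{cor:VQ}
This algorithm is well defined on $(\Sym^m_{+}\times O(m))^k$, returns $A(W)$,
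and has range $\Stab^m_k$. It maps $(\Sym^m_{++}\times O(m))^k$ bijectively
onto the set of Schur-stable $A$ for which every $W_t$ is nonsingular. That
set is open and dense in $\Stab^m_k$, and its complement in $\Stab^m_k$ has
Lebesgue measure zero.
\end{corollary}

\begin{remark}
In \cite{rml14} the inequalities of Theorem~\ref{thm:schur} are all strict,
and positive definite $V_t$ are said to reach all of $\Stab^m_k$. The example
$\U_k=1_{m(k+1)}$, where $A=W=0$ and every $C_t=1_m$, shows that both
statements need the adjustment made above. Semi-definite differences are also
what is used in \cite{rm21}. The strict inequalities hold precisely when
$\U_k>_L0$ and every $W_t$ is nonsingular.
\end{remark}

\subsection{Generalized Stein transformation}

The same equation gives Theorem~4.3 of \cite{rml14}.

\begin{thm}\label{thm:stein}
$A(z)$ is Schur-stable iff there is a block Toeplitz $P\in\Sym^{mk}_{++}$ for
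which $S=P-\At P\At'$ satisfies $S\geq_L0$ and $S_{[1]}>_L0$.
\end{thm}

\section{Numerical computation}

The proof of Theorem~\ref{thm:main} is constructive.

\medskip
\noindent\textbf{Algorithm for obtaining $A(z)$ from $W$}
\begin{enumerate}
\item Start from $P=1_{mk}$.
\item Repeat $k$ times: compute $L=\chol(P)$ and replace $P$ by
$\begin{pmatrix}M+WW'&WL'\\ LW'&P\end{pmatrix}_{[k]}$.
\item Return $A=W\chol(P)^{-1}$.
\end{enumerate}

For example, take $m=1$, $k=2$, $M=1$, and put $c_0=1+W_1^2+W_2^2$,
$c_1=1+W_2^2$. The two iterates and the final factor are
\[
\begin{pmatrix}c_0&W_1\\ W_1&1\end{pmatrix},\qquad
P=\begin{pmatrix}c_0&W_1\sqrt{c_0}\\ W_1\sqrt{c_0}&c_0\end{pmatrix},\qquad
\chol(P)=\begin{pmatrix}\sqrt{c_0}&0\\ W_1&\sqrt{c_1}\end{pmatrix}.
\]
Thus $A_2=W_2/\sqrt{c_1}$ and $A_1=(1-A_2)W_1/\sqrt{c_0}$. This maps the plane
onto the familiar triangle $|A_2|<1$, $|A_1|<1-A_2$.

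The proof of Theorem~\ref{thm:main} needs only that $\chol(P)$ is an analytic,
block lower triangular factor of $P$ with $\chol(P)_{[t]}=\chol(P_{[t]})$. The
theorem therefore also holds with the ordinary Cholesky factor, which is lower
triangular with positive diagonal entries. For that choice of coordinates a
single factorization suffices.

\begin{proposition}\label{prop:closed}
Use ordinary Cholesky factors throughout. Let $\tilde W$ be the companion
matrix of $W$, let $K=\chol(\tilde W\tilde W'+EME')$, and write
$\sigma(K)=\diag(1_m,K_{[k-1]})$. Then $A(W)=WL^{-1}$, where
$L=\sigma^{k-1}(K)\cdots\sigma(K)\,K$.
\end{proposition}

\section{Discussion}

The coefficients $A$ and the pre-parameters $W$ are two systems of coordinates
on the solution set of one equation. For this reason we never have to compose
two algorithms and check that the result is the identity. The proof of
Theorem~\ref{thm:main} involves no stochastic process, backward predictor,
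partial autocorrelation or partitioned inverse, and it makes no distinction
between singular and nonsingular $W_t$.

Rank restrictions can be read from $W=AL$. The matrices $A$ and $W$ have the
same column space, so the stable polynomials whose coefficient row has rank
$r$ correspond exactly to the $W$ of rank $r$. Also $W_k=A_kD_{k-1}^{1/2}$, so
$A_k$ and $C_{k-1}-C_k$ have the same rank, as found in
\cite[Theorem~3]{rm21}.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Fix $M\in\Sym^m_{++}$. For $A\in\R^{m\times mk}$ and $P\in\Sym^{mk}_{++}$ put
\begin{equation}\label{eq:T}
T(A,P)=\begin{pmatrix}M+APA'&AP\\ PA'&P\end{pmatrix}
=\begin{pmatrix}A\\ 1_{mk}\end{pmatrix}P\begin{pmatrix}A\\ 1_{mk}\end{pmatrix}'
+\begin{pmatrix}M&0\\0&0\end{pmatrix}.
\end{equation}
By (I), this lists exactly once every positive definite matrix
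$\left(\begin{smallmatrix}c&b'\\ b&P\end{smallmatrix}\right)$ with
$c-b'P^{-1}b=M$; one takes $A=b'P^{-1}$. A matrix is block Toeplitz iff
deleting its first block row and column has the same effect as deleting its
last. For $T(A,P)$ the first deletion leaves $P$, and the second turns
$\left(\begin{smallmatrix}A\\ 1_{mk}\end{smallmatrix}\right)$ into $\At$. So
$T(A,P)$ is block Toeplitz iff
\begin{equation}\label{eq:stein}
P=T(A,P)_{[k]},\qquad\text{that is,}\qquad P=\At P\At'+EME'.
\end{equation}
We solve this equation first for given $A$ and then for given $A\chol(P)$.

\begin{lemma}\label{lem:A}
Given $A$, equation \eqref{eq:stein} has a solution $P>_L0$ iff $A$ is
Schur-stable. The solution is then unique.
\end{lemma}

\begin{proof}
Let $G_n=\sum_{j=0}^{n-1}\At^jEME'\At'^{\,j}$. By iteration, any solution
satisfies
\begin{equation}\label{eq:iter}
P=\At^nP\At'^{\,n}+G_n\qquad(n\geq1).
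\end{equation}
On a vector whose first block is zero, $\At'$ acts by moving the blocks up one
place. So if $v_{j+1}$ is the first nonzero block of $v$, then
$E'\At'^{\,j}v=v_{j+1}\neq0$. Hence $G_k>_L0$. If $A$ is Schur-stable, $G_n$
converges by (III). Its limit solves \eqref{eq:stein}, is $\geq_LG_k>_L0$, and
is the only solution by \eqref{eq:iter}. Conversely, let $P>_L0$ be a solution
and let $\At'v=\lambda v$ with $0\neq v\in\mathbb{C}^{mk}$. Then
\eqref{eq:iter} gives $(1-|\lambda|^{2k})\,v^*Pv=v^*G_kv>0$, so $|\lambda|<1$.
\end{proof}

\begin{lemma}\label{lem:W}
Given any $W\in\R^{m\times mk}$, exactly one pair $(A,P)$ with $P>_L0$
satisfies \eqref{eq:stein} and $A\chol(P)=W$.
\end{lemma}

\begin{proof}
Write $L=\chol(P)$. We must take $A=WL^{-1}$, and \eqref{eq:stein} becomes
$P=f(P)$, where
\[
f(P)=T(WL^{-1},P)_{[k]}
=\begin{pmatrix}M+WW'&WL'\\ LW'&P\end{pmatrix}_{[k]}.
\]
The map $f$ takes $\Sym^{mk}_{++}$ into itself, since $f(P)$ is a principal
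submatrix of a positive definite matrix. As $L$ is block lower triangular, the
first $t$ blocks of $WL'$ are $W_{[t]}L_{[t]}'$, and
$L_{[t]}=\chol(P_{[t]})$. Thus $f(P)_{[1]}$ is constant, and $f(P)_{[t+1]}$
depends on $P$ only through $P_{[t]}$ for $1\leq t<k$. By induction on $t$,
the submatrix $f^t(P)_{[t]}$ of the $t$th iterate does not depend on $P$. So
$f^k$ is constant, with value $P_*$, say. Then
$f(P_*)=f(f^k(P_*))=f^k(f(P_*))=P_*$, and any fixed point $P$ equals
$f^k(P)=P_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw that $(A,P)\mapsto\U_k=T(A,P)$ is a bijection from the solutions of
\eqref{eq:stein} with $P>_L0$ onto $\Toe_M$, with $P=\U_{k-1}$ and
$A=\xi_k'\U_{k-1}^{-1}$. So (a) is Lemma~\ref{lem:A} and (b) is
Lemma~\ref{lem:W}. The matrix $P$ is analytic in $A$ because
$\vect P=(1_{m^2k^2}-\At\otimes\At)^{-1}\vect(EME')$, and it is analytic in
$W$ because $P=f^k(1_{mk})$. Hence $W=A\chol(P)$ and $A=W\chol(P)^{-1}$ are
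analytic functions of each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
If the inequalities hold, every $C_t$ is positive definite. Then
$\U_0=C_0>_L0$, and (I) gives $\U_1>_L0,\ldots,\U_k>_L0$ in turn.

Conversely, let $\U_k>_L0$, so that $C_k>_L0$, and put $L=\chol(\U_{k-1})$. By
\eqref{eq:AW}, $\xi_k'=WL'$. Taking leading blocks,
\begin{equation}\label{eq:lead}
\xi_t'=W_{[t]}L_{[t]}',\qquad \U_{t-1}=L_{[t]}L_{[t]}'.
\end{equation}
Hence $C_t=U(0)-W_{[t]}W_{[t]}'$, and $C_{t-1}-C_t=W_tW_t'\geq_L0$. By
\eqref{eq:chol}, the last block row of $L_{[t]}$ is
$[(L_{[t-1]}^{-1}\kappa_{t-1})',\,D_{t-1}^{1/2}]$. The last block of $\xi_t'$
is therefore $U(t)=W_{[t-1]}L_{[t-1]}^{-1}\kappa_{t-1}+W_tD_{t-1}^{1/2}$. This
is \eqref{eq:rec}, since
$W_{[t-1]}L_{[t-1]}^{-1}=\xi_{t-1}'\U_{t-2}^{-1}$ by \eqref{eq:lead}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:VQ}]
Put $W_t=V_t^{1/2}Q_t$, and let $\U_k\in\Toe_M$ correspond to $W$ under
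Theorem~\ref{thm:main}(b). By Theorem~\ref{thm:schur}, it satisfies
$U(0)=M+\sum_tV_t$ and \eqref{eq:rec}. The algorithm thus reproduces the
blocks of this positive definite matrix, so each of its steps is defined, and
it returns $A(W)$. By the polar decomposition, every square matrix is
$V^{1/2}Q$ for some $(V,Q)\in\Sym^m_+\times O(m)$, and this correspondence is
a bijection between $\Sym^m_{++}\times O(m)$ and the nonsingular matrices.
Finally, $\{W:\prod_t\det W_t=0\}$ is closed, nowhere dense and of measure
zero, and the diffeomorphism $W\mapsto A(W)$ preserves these properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
If $A$ is Schur-stable, take $P$ from Lemma~\ref{lem:A}. It is a corner of the
block Toeplitz matrix $T(A,P)$, and $S=EME'$. Conversely, let $P$ be as in the
statement. Deleting the first block row and column of $\At P\At'$ leaves
$P_{[k-1]}$. So does deleting those of $P$, which is block Toeplitz. Hence all
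diagonal blocks of $S$ after the first vanish, and $S\geq_L0$ forces
$S=ES_{[1]}E'$. Now apply Lemma~\ref{lem:A} with $M=S_{[1]}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The factor $K$ exists because $\tilde W\tilde W'+EME'=T(W,1_{mk})_{[k]}>_L0$.
Take $(A,P)$ from Lemma~\ref{lem:W} and $L=\chol(P)$. Since $AL=W$, we have
$\At L=\sigma(L)\tilde W$. Also $E=\sigma(L)E$. So \eqref{eq:stein} reads
$LL'=\sigma(L)KK'\sigma(L)'$, and uniqueness of the ordinary Cholesky factor
gives $L=\sigma(L)K$. On lower triangular matrices $\sigma$ is multiplicative,
and $\sigma^k(L)=1_{mk}$. Substituting $L=\sigma(L)K$ into itself repeatedly
gives the formula.
\end{proof}

\end{document}
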